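# The Price of a Lag Mode: Sharp Minimax Exponents for Gaussian Tensor Stochastic Regression via CP Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stacking $L$ lags of a predictor along an extra mode of a CANDECOMP/PARAFAC (CP) low-rank coefficient adds only $L$ parameters per component. We show that its cost in sample size is multiplicative. Consider Gaussian white-noise predictors and innovations, fixed rank and tensor order, $T$ observations, and $D$ parameters in the cross-sectional predictor loadings. Suppose that the predictor dimensions diverge, the response loadings have $O(D)$ parameters, and $D+L^2\ll T\ll DL$. Then the minimax squared error is $(D/T)\exp\{(\pi+o(1))DL/T\}$, although the regressor has identity covariance. For sparse loadings with support entropy $H$, in an ultra-high-dimensional regime, it is $(H/T)\exp\{(1+o(1))\sqrt{8HL/T}\}$. Least squares attains both exponents. For coefficients of norm at most one, with $L$ diverging slowly relative to the dimensions, consistent estimation has the sharp thresholds $T=\pi DL/\log L$ and $T=8HL/\log^2L$. The lower bounds extend to stationary tensor autoregressions whose spectral condition number may grow with $L$.

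*Keywords*: CP decomposition; Distributed lags; Minimax lower bound; Remez inequality; Tensor autoregression.

*MSC2020 subject classifications*: Primary 62M10; secondary 62C20, 41A17.

## 1 Introduction

Regressions on many lags of a high-dimensional series arise in autoregression and in mixed-frequency forecasting. A common way to control their size is to arrange the coefficients in a tensor, with one mode for the lags, and to assume low rank. Tucker versions were developed by Wang et al. (2022, 2024). Li and Zheng (2025) gave a general CP version, with dense and sparse loadings, covering lagged exogenous predictors and tensor autoregression (TAR).

The appeal of these models is that the lag order $L$ is *added* to the cross-sectional dimensions in the parameter count. Li and Zheng bound the squared error of dense least squares by this count divided by the sample size $T$, up to conditioning and logarithmic factors. Their general theorem asks only that $T$ exceed a multiple of the count. Their TAR results ask for a further factor $L^2$. We determine how much data a lag mode requires, and how large the error must be when less is available.

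Existing lower bounds for low-rank regression reflect the parameter count; see Raskutti et al. (2019), Luo and Zhang (2024), and Llosa-Vite and Dunlavy (2026). The lower bound of Lee (2020) for linear dynamical systems comes from a submodel without temporal dependence. For long autoregressions with a bounded coefficient operator, Yüksel et al. (2025) obtain upper bounds in which the lags do not reduce the effective sample size. Their parameter counts already contain the product of $L$ and the dimension.

The obstruction studied here lies in the frequency domain. A lag loading of length $L$ can concentrate on a small fraction $\gamma$ of the frequencies, leaking only about $e^{-\pi\gamma L}$ of its energy. The sample then supplies about $\gamma T$ informative equations for the $D$ unknown cross-sectional loadings. If $\gamma T<D$, the rest must be recovered from the leakage.

Such filters go back to Dolph (1946) and Slepian (1978), and spectral concentration is a known difficulty in blind deconvolution (Ahmed et al., 2014). The closest time series work is Onatski and Kargin (2024). They use narrowband filters and a circulant embedding, as we do, to show that the sample autocovariance matrix of scalar white noise becomes nearly singular when $L\asymp T$. For independent data, Verzelen (2012) found an exponential growth of the sparse minimax risk once the support entropy exceeds the sample size. With lags, the growth begins at a sample size $L$ times larger.

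Our contributions are the following. All assume Gaussian data, and the asymptotic ones keep the rank and tensor order fixed.

- For lagged white-noise predictors, we find the exact exponent by which the minimax error exceeds the parametric rate. Theorem 1 treats dense loadings and Theorem 2 sparse loadings, under the growth conditions in Assumptions 2 and 3. The lower bounds apply to every estimator, and least squares matches them.
- We show that $L$ times the parameter count suffices for the parametric rate, up to logarithmic factors (Theorem 3). Under the same growth conditions, we obtain exact consistency thresholds for coefficients of norm at most one (Corollary 1).
- For dense TAR models with bounded coefficient norm and bounded variance, and with $L\to\infty$ and $L\lesssim D$, consistent estimation requires $DL$ observations up to logarithmic factors (Corollary 2).

Section 2 describes the model, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in Section S1.

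## 2 Tensor stochastic regression with lags

### 2.1 Notation

We write $\circ$ for the outer product and $\|\cdot\|$ for the Euclidean or Frobenius norm. The product $\langle\mathcal B,\mathcal Z\rangle$ contracts $\mathcal Z$ with the last modes of $\mathcal B$. Lowercase letters denote vectorizations, as in $z_t=\operatorname{vec}(\mathcal Z_t)$. Positive constants $c,C$ may change from line to line.

### 2.2 Model formulation

Let $\mathcal Y_t\in\mathbb R^{p_1\times\cdots\times p_m}$ and $\mathcal Z_t\in\mathbb R^{q_1\times\cdots\times q_n}$ satisfy

$$
\mathcal Y_t=\sum_{\ell=1}^L\langle\mathcal B^*_\ell,\mathcal Z_{t-\ell}\rangle+\mathcal E_t,\qquad 1\le t\le T. \tag{2.1}
$$

We observe $\mathcal Y_1,\dots,\mathcal Y_T$ and $\mathcal Z_{1-L},\dots,\mathcal Z_T$. Stacking the $\mathcal B^*_\ell$ gives a tensor $\mathcal B^*$ of order $N=m+n+1$. Put $p_{m+d}=q_d$ and fix sparsity levels $1\le s_d\le p_d$ for $d\le m+n$. We assume that $\mathcal B^*$ belongs to

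$$
\Gamma=\Big\{\sum_{r=1}^R\beta_{r,1}\circ\cdots\circ\beta_{r,N}:\ \|\beta_{r,d}\|_0\le s_d\ \text{for } d\le m+n\Big\}.
$$

The lag loadings $\beta_{r,N}\in\mathbb R^L$ are unrestricted. The model is *dense* if $s_d=p_d$ for all $d$. Three measures of size will appear:

$$
D=R\sum_{d=1}^nq_d,\qquad H=R\sum_{d=1}^n\log\binom{q_d}{s_{m+d}},\qquad
\bar D=R\Big\{\sum_{d=1}^{m+n}s_d\log\frac{eNp_d}{s_d}+L\log N\Big\}.
$$

The first two describe only the cross-sectional predictor loadings. The third describes the whole model, and we call $\bar D/T$ the parametric rate.

**Assumption 1 (Gaussian series).** The vectors $\operatorname{vec}(\mathcal E_t)$ are i.i.d. $N(0,\Sigma_\varepsilon)$, with $\sigma^2=\lambda_{\max}(\Sigma_\varepsilon)>0$. Either $\{\mathcal Z_t\}$ is a centered Gaussian process independent of $\{\mathcal E_t\}$, or $\mathcal Z_t=\mathcal Y_t$ is a causal stationary TAR($L$) process. The covariance matrix of $(z_{1-L},\dots,z_T)$ has its eigenvalues in $[\kappa_1,\kappa_2]$, where $\kappa_1>0$.

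The *white design* is the exogenous case in which all entries of all $\mathcal Z_t$ and $\mathcal E_t$ are independent standard normal variables.

Li and Zheng estimate $\mathcal B^*$ by constrained least squares. A minimizer need not exist (Zhou et al., 2020). We therefore let $\widehat{\mathcal B}$ be any element of $\Gamma$ whose residual sum of squares is within $\sigma^2$ of the infimum over $\Gamma$. By *minimax squared error* we mean the smallest worst-case median of $\|\check{\mathcal B}-\mathcal B^*\|^2$ over all estimators $\check{\mathcal B}$.

## 3 Limits of high-dimensional estimation

### 3.1 CP low-rank estimator

For $0\le\gamma<1$, define

$$
\psi(\gamma)=2\operatorname{arccosh}\sec\frac{\pi\gamma}2=2\log\tan\frac{\pi(1+\gamma)}4 .
$$

Thus $\psi(\gamma)\ge\pi\gamma$, and $\psi(\gamma)\sim\pi\gamma$ as $\gamma\to0$.

**Assumption 2 (Dense regime).** The model is dense, and $m,n,R$ are fixed.

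(i) $\min_dq_d\to\infty$, $\limsup D/T<1$, $L=o(T)$, and $DL/T\to\infty$.

(ii) $L^2=o(T)$ and $\sum_{d\le m}p_d=O(D)$.

**Theorem 1 (Dense minimax exponent).** *Let $\Lambda=L\psi(D/T)$ and fix $\delta\in(0,1)$.*

*(a) Consider the white design under Assumption 2(i). There is a constant $c>0$ such that, for every sequence of radii with $0<\rho^2\le(D/T)e^{(1-\delta)\Lambda}$,*

$$
\inf_{\check{\mathcal B}}\ \sup_{\mathcal B^*\in\Gamma,\ \|\mathcal B^*\|\le\rho}\mathbb P\big\{\|\check{\mathcal B}-\mathcal B^*\|\ge c\rho\big\}\to1. \tag{3.1}
$$

*(b) Suppose that Assumptions 1 and 2 hold, with $\kappa_1,\kappa_2,\sigma$ fixed. Then, with probability tending to one uniformly in $\mathcal B^*$,*

$$
\|\widehat{\mathcal B}-\mathcal B^*\|^2\le(D/T)\,e^{(1+\delta)\Lambda}.
$$

In the white design under Assumption 2, the minimax squared error over $\Gamma$ is therefore $(D/T)e^{(1+o(1))\Lambda}$. If also $D=o(T)$, it equals

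$$
\frac DT\exp\Big\{(\pi+o(1))\frac{DL}T\Big\}.
$$

At $T=2D$ it is $(1+\sqrt2)^{(2+o(1))L}$. These conclusions already apply to a scalar response, a vector predictor and rank one.

**Remark 1 (Scope of the earlier general bound).** Theorem 1 of Li and Zheng defines its condition number through $\Phi_x^{\mathsf H}\Phi_x$, where $\Phi_x$ is the possibly rectangular moving average symbol of the regressor. Stacked white noise has $\Phi_x^{\mathsf H}\Phi_x=LI$. Read literally, that theorem would give at most the parametric rate for all $T\gtrsim\bar D$, and Theorem 1(a) with $R=1$ rules this out. Their argument needs $\Phi_x\Phi_x^{\mathsf H}$ to be nonsingular, which excludes stacked lags. This does not contradict their TAR corollaries.

### 3.2 Sparse CP low-rank estimator

With very sparse loadings, the main task is to locate their supports. A precise equation can then carry many bits, and the exponent takes a different form. Put

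$$
\Lambda_{\rm s}=\sqrt{8HL/T}.
$$

**Assumption 3 (Sparse regime).** The integers $m,n,R$ are fixed.

(i) $\min_dq_d/s_{m+d}\to\infty$, $H=O(T)$, $L=o(T)$, and $\Lambda_{\rm s}\to\infty$.

(ii) $\Lambda_{\rm s}=o\{\min_d\log(q_d/s_{m+d})\}$, $\Lambda_{\rm s}L=o(H)$, and $\bar D=O(H)$.

Part (ii) says that the entropy of the supports dominates that of the nonzero values.

**Theorem 2 (Sparse minimax exponent).** *Fix $\delta\in(0,1)$.*

*(a) Consider the white design under Assumption 3(i). There is a constant $c>0$ such that (3.1) holds whenever $0<\rho^2\le(H/T)e^{(1-\delta)\Lambda_{\rm s}}$.*

*(b) Suppose that Assumptions 1 and 3 hold, with $\kappa_1,\kappa_2,\sigma$ fixed. Then, with probability tending to one uniformly in $\mathcal B^*$,*

$$
\|\widehat{\mathcal B}-\mathcal B^*\|^2\le(H/T)\,e^{(1+\delta)\Lambda_{\rm s}}.
$$

### 3.3 Sample size requirements

In their respective regimes, Theorems 1 and 2 exclude the parametric rate when $T=o(L\bar D)$. The next result gives the converse without any growth condition.

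**Theorem 3 (Non-asymptotic bound).** *Under Assumption 1, put $\bar D_\kappa=\bar D\log(e\kappa_2/\kappa_1)$. There is an absolute constant $C$ such that, if $T\ge C\bar D$, then*

$$
\|\widehat{\mathcal B}-\mathcal B^*\|^2\le\frac{C\sigma^2\bar D_\kappa}{\kappa_1T}\exp\Big(\frac{CL\bar D_\kappa}T\Big)
$$

*with probability at least $1-4e^{-\bar D}$.*

For Gaussian innovations, this replaces the condition $T\gtrsim(L\kappa_2/\kappa_1)^2\bar D$ in Corollary 1 of Li and Zheng by $T\gtrsim L\bar D_\kappa$.

**Remark 2 (Lags versus other modes).** Suppose that the $L$ slices of the regressor were drawn afresh at each time. They would form an ordinary mode, and Theorem 3 with a single lag would give the parametric rate from $T\gtrsim\bar D$. At each time, this regressor has the same law as in the white design. The loss in Theorems 1 and 2 comes entirely from the overlap of successive windows.

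The loss persists when the signal variance does not exceed the noise variance.

**Corollary 1 (Consistency thresholds).** *Consider the white design with $\|\mathcal B^*\|\le1$, fixed $m,n,R$, and $L\to\infty$, in one of the following settings.*

*(a) The model is dense, $\min_dq_d\to\infty$, $L\log L=o(D)$, and $\sum_{d\le m}p_d=O(D)$. Put $T^*=\pi DL/\log L$.*

*(b) $\log L=o\{\min_d\log(q_d/s_{m+d})\}$, $L\log L=o(H)$, and $\bar D=O(H)$. Put $T^*=8HL/\log^2L$.*

*Let $T/T^*\to\tau\in(0,\infty)$. If $\tau<1$, no estimator is uniformly consistent. If $\tau>1$, then $\widehat{\mathcal B}$ is uniformly consistent, and the minimax squared error is $L^{-1+1/\tau+o(1)}$ in (a) and $L^{-1+1/\sqrt\tau+o(1)}$ in (b).*

For example, take one response and $q$ predictors. The rank-one restriction reduces the number of parameters from $qL$ to about $q+L$. Consistent estimation still requires about $\pi qL/\log L$ observations.

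### 3.4 Application to tensor autoregression

Now let $\mathcal Z_t=\mathcal Y_t$ and $\Sigma_\varepsilon=I$, so that $n=m$ and $q_d=p_d$. Let $\Gamma_{\rm AR}$ consist of the $\mathcal B^*\in\Gamma$ with $\|\mathcal B^*\|\le1$ that define a causal stationary process with $\operatorname{var}(y_t)\preceq2I$.

**Corollary 2 (TAR sample size).** *Fix $m,R$ and $\tau\in(0,1)$, and let $L\to\infty$. No estimator is uniformly consistent on $\Gamma_{\rm AR}$ in either of the following cases.*

*(a) The model is dense, $\min_dp_d\to\infty$, $\log L=o(D)$, and $T\le\tau\pi DL/\log L$.*

*(b) $\min_{d\le m}p_d/s_{m+d}\to\infty$, $\log^2L=o(H)$, and $T\le8\tau HL/\log^2L$.*

*Conversely, $\widehat{\mathcal B}$ is uniformly consistent on $\Gamma_{\rm AR}$ if $L\bar D\log T=o(T)$.*

The hard autoregressions have nilpotent companion matrices and are $L$-dependent, so proximity to a unit root plays no role. Their ratio $\kappa_2/\kappa_1$ does grow with $L$. Corollary 2 makes no claim about autoregressions for which this ratio stays bounded.

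## 4 Conclusion and discussion

For lagged Gaussian white noise in the regimes above, the sample size needed for the parametric rate is $L$ times the parameter count. Below it, no procedure improves on the exponent attained by least squares.

Three questions remain open. The first is the exact exponent between the dense and very sparse regimes. The second is whether the upper bounds remain sharp when $L$ exceeds the cross-sectional dimensions. The third is the logarithmic gap in Corollary 2. Like those of Li and Zheng, our upper bounds concern global least squares and carry no algorithmic guarantee.

## S1 Technical proofs

### S1.1 Notations

Let $q=\prod_dq_d$. Fixing the response indices of a coefficient tensor gives a *row*, which is a filter $b=(b_1,\dots,b_L)$ with $b_\ell\in\mathbb R^q$. Write

$$
b(\theta)=\sum_{\ell=1}^Lb_\ell e^{i\ell\theta},\qquad f_b(\theta)=\|b(\theta)\|^2,\qquad u(b)=\Big(\sum_{\ell=1}^Lb_\ell^\top z_{t-\ell}\Big)_{1\le t\le T}.
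$$

The same transform is used for $\beta\in\mathbb R^L$. The function $f_b$ is an even trigonometric polynomial of degree less than $L$, with mean $\|b\|^2$.

For a tensor $\Delta$, let $\mathfrak X\Delta$ collect the vectors $u(b)$ over its rows. Let $M(\Delta)$ be the inner product of $\mathfrak X\Delta$ with $(\mathcal E_1,\dots,\mathcal E_T)$. The definition of $\widehat{\mathcal B}$ gives

$$
\|\mathfrak X\widehat\Delta\|^2\le2M(\widehat\Delta)+\sigma^2,\qquad\widehat\Delta=\widehat{\mathcal B}-\mathcal B^*. \tag{S1}
$$

On a cycle of length $T_0$, the Fourier frequencies are $\theta_j=2\pi j/T_0$, taken in $(-\pi,\pi]$. The Chebyshev polynomial of degree $k$ is $\mathsf T_k$.

A set has *type* $(h,k)$ if it is a union of at most $e^h$ cones, each the image of $\mathbb R^k$ under a polynomial map of degree at most $N$. Types add under sums of sets. The set $\Gamma$ has a type with $h+k\log N\le\bar D$.

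Let $b_r^*$ be the outer product of the predictor and lag loadings in the $r$th term of $\mathcal B^*$. Let $\mathcal R$ consist of all filters $b'-\sum_rc_rb_r^*$, where $b'$ is a row of an element of $\Gamma$ and $c_r\in\mathbb R$. It contains every row of every element of $\Gamma-\mathcal B^*$, and it has type

$$
(H,k_0),\qquad k_0=R\Big(\sum_{d=1}^ns_{m+d}+L+1\Big).
$$

### S1.2 Auxiliary lemmas

A unit tensor can have arbitrarily large CP components, so covering the loadings does not cover the unit tensors. Zhang and Kileel (2023) address this by algebraic methods. Their general bound contains the logarithm of the ambient dimension, which the following standard sign-pattern argument avoids.

**Lemma S.1 (Covering and chaining).** *Let $\mathcal C$ have type $(h,k)$.*

*(i) For $0<\epsilon\le1$, an $\epsilon$-separated set of unit vectors in $\mathcal C$ has at most $e^h\{C(N/\epsilon)\log(N/\epsilon)\}^k$ elements.*

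*(ii) Let $F$ be a random seminorm, and let $g(x)=\xi_0+\xi_1\sqrt x+\xi_2x$ with $\xi_i\ge0$. Suppose that $\mathbb P\{F(v)>g(x)\}\le2e^{-x}$ for all unit vectors $v$ and all $x\ge1$. If $x\ge h+k\log N$, then with probability at least $1-e^{-x}$, $F(v)\le Cg(x)\|v\|$ for all $v\in\mathcal C$.*

*Proof.* For (i), suppose that one cone contains $e^{kw}$ of the points, with $w\ge1$. A Gaussian hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. By a union bound, some $J=\lceil2\pi kw/\epsilon\rceil$ hyperplanes give all these points distinct strict sign patterns.

Warren (1968) shows that $J\ge k$ polynomials of degree at most $N$ in $k$ variables have at most $(4eNJ/k)^k$ strict sign patterns. Hence $e^w\le CNw/\epsilon$. This implies $w\le C\log(N/\epsilon)$, and (i) follows.

For (ii), take $2^{-j}$-nets $\mathcal N_j$ of the unit vectors of $\mathcal C$, for $j\ge0$. By (i), $\log|\mathcal N_j|\le Cx(j+1)$. Apply the hypothesis at level $C'x(j+1)$ to $\mathcal N_0$ when $j=0$, and to the normalized differences between $\mathcal N_j$ and $\mathcal N_{j-1}$ when $j\ge1$. For large $C'$, the total failure probability is at most $e^{-x}$. Telescoping along nearest net points bounds $F$ on the unit vectors of $\mathcal C$ by $C\sum_j2^{-j}(j+1)g(x)$. ∎

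**Lemma S.2 (From restricted eigenvalues to errors).** *Under Assumption 1, let $K^2=\kappa_2(T+L\bar D)$ and fix $a\ge1$. With probability at least $1-3e^{-\bar D}$, both of the following hold.*

*(i) $\|\mathfrak X\Delta\|\le CK\|\Delta\|$ for every sum $\Delta$ of four elements of $\Gamma$. In particular, $\|u(b)-u(b')\|\le CK\|b-b'\|$ for $b,b'\in\mathcal R$.*

*(ii) If $\|u(b)\|^2\ge\mu\|b\|^2$ for all $b\in\mathcal R$, where $\mu\ge e^{-2a}K^2$, then $\|\widehat\Delta\|^2\le C\sigma^2\bar Da/\mu$.*

*Proof.* Fix a unit tensor $\Delta$ and put $S=\|\mathfrak X\Delta\|^2$. The linear map from $(z_t)$ to $\mathfrak X\Delta$ has Frobenius norm $\sqrt T$ and operator norm at most $\sqrt L$. By Gaussian concentration, with probability at least $1-e^{-x}$,

$$
S\le v_x:=\kappa_2(\sqrt T+\sqrt{2Lx})^2 .
$$

Successive conditioning gives $\mathbb E\exp\{\lambda M(\Delta)-\lambda^2\sigma^2S/2\}\le1$ for every real $\lambda$. Following the method of mixtures (de la Peña et al., 2004), average over $\lambda\sim N(0,1/(\sigma^2v))$. For fixed $v>0$, Markov's inequality then gives

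$$
M(\Delta)^2\le\sigma^2(S+v)\{2x+\log(1+S/v)\} \tag{S2}
$$

with probability at least $1-e^{-x}$. Taking $v=v_x$ shows that, for $x\ge1$, we have $|M(\Delta)|\le C\sigma\sqrt{\kappa_2}(\sqrt{Tx}+\sqrt Lx)$ with probability at least $1-2e^{-x}$.

Apply Lemma S.1(ii) twice, with $x=4\bar D$. For all sums $\Delta$ of four elements of $\Gamma$, we obtain

$$
\|\mathfrak X\Delta\|\le CK\|\Delta\|,\qquad|M(\Delta)|\le C\sigma\sqrt{\bar D}\,K\|\Delta\|. \tag{S3}
$$

This proves (i), whose last assertion concerns tensors with one nonzero row.

Next take an $e^{-a}$-net of the unit tensors in $\Gamma-\Gamma$. Its log-cardinality is at most $C\bar Da$. Apply (S2) at every net point, with $v=e^{-2a}K^2$ and $x=C'\bar Da$. By (S3), the logarithm in (S2) is at most $Ca$. Using (S3) again to leave the net gives

$$
|M(\Delta)|\le C\sigma\sqrt{\bar Da}\,\big(\|\mathfrak X\Delta\|+e^{-a}K\|\Delta\|\big),\qquad\Delta\in\Gamma-\Gamma .
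$$

Under the hypothesis of (ii), $e^{-a}K\|\widehat\Delta\|\le\sqrt\mu\,\|\widehat\Delta\|\le\|\mathfrak X\widehat\Delta\|$. Now (S1) yields $\|\mathfrak X\widehat\Delta\|^2\le C\sigma^2\bar Da$, and (ii) follows. ∎

The next two inequalities are the sources of the constants $\pi$ and $\sqrt8$.

**Lemma S.3 (Height of a spectral peak).** *Let $f\ge0$ be an even trigonometric polynomial of degree at most $L$.*

*(i) If $\eta>0$ and $\{f>\eta\}$ has measure $2\pi\gamma$ in one period, with $0<\gamma<1$, then $\max f\le\eta e^{L\psi(\gamma)}$.*

*(ii) If $J=(2\pi)^{-1}\int_{-\pi}^\pi\log(1+f)$, then $\max(1+f)\le\exp(J+2\sqrt{LJ})$.*

*Proof.* We use the sharp Remez inequality of Tikhonov and Yuditskii (2020, Theorem 1.2). It states that a polynomial of degree at most $L$, bounded by one on the unit circle outside a set of measure $s\in(0,2\pi)$, is bounded by $\mathsf T_L(\sec(s/4))$ on the whole circle. Apply it to a Fejér–Riesz factor of $f/\eta$, and use $\mathsf T_L(x)\le e^{L\operatorname{arccosh}x}$ for $x\ge1$. This proves (i).

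For (ii), factor $1+f=e^J|A(e^{i\theta})|^2$. Here $A$ is a real polynomial of degree at most $L$, with $A(0)=1$ and no zeros in the closed unit disc. Thus $1/(1+f)$ is the spectral density, with respect to $d\theta/2\pi$, of an AR($L$) process with innovation variance $e^{-J}$ and variance $v_0\le1$.

Let $\phi_1,\dots,\phi_L$ be its partial autocorrelations. The Durbin–Levinson recursion (Brockwell and Davis, 1991, Section 5.2) gives

$$
e^{-J}=v_0\prod_{k=1}^L(1-\phi_k^2),\qquad A_k(z)=A_{k-1}(z)-\phi_kz^kA_{k-1}(1/z),
$$

with $A_0=1$ and $A_L=A$. The first identity implies $\sum_k\phi_k^2\le J$. The second implies $|A|\le\prod_k(1+|\phi_k|)\le e^{\sqrt{LJ}}$ on the unit circle. ∎

**Lemma S.4 (Small balls for one filter).** *Under Assumption 1, for every unit filter $b$, every $J>0$ and every $\epsilon\in(0,1)$,*

$$
\mathbb P\big\{\|u(b)\|^2\le\epsilon\kappa_1Te^{-J-2\sqrt{LJ}}\big\}\le e^{-(1-\epsilon)TJ/2}.
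$$

*Proof.* Choose $\lambda>0$ so that $\log(1+\lambda f_b)$ has mean $J$. Since $\log(1+x)\ge x/(1+x)$ and $f_b$ has mean one, Lemma S.3(ii) gives $J/\lambda\ge e^{-J-2\sqrt{LJ}}$.

The covariance of $u(b)$ dominates $\kappa_1G$, where $G$ is the $T\times T$ Toeplitz matrix with symbol $f_b$. The determinant of $I+\lambda G$ is a product of $T$ finite-past prediction variances for the spectral density $1+\lambda f_b$. Each is at least $e^J$, by the Kolmogorov–Szegő formula. Therefore

$$
\mathbb E\exp\{-\lambda\|u(b)\|^2/(2\kappa_1)\}\le e^{-TJ/2}.
$$

Markov's inequality at the level $\|u(b)\|^2=\epsilon\kappa_1TJ/\lambda$ completes the proof. ∎

**Lemma S.5 (Narrowband lag loadings).** *Fix $R$, $\zeta\in(0,1)$ and $\alpha_0<\pi$. Let $0<\alpha\le\alpha_0$ and $T_0\ge L\ge R\lceil1/\alpha\rceil$. There are an $R$-dimensional space $\mathcal F\subset\mathbb R^L$ and a vector $\beta^0\in\mathcal F$ such that*

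$$
\sum_{|\theta_j|>\alpha}|\beta(\theta_j)|^2\le CT_0\,e^{-L\psi((1-\zeta)\alpha/\pi)}\|\beta\|^2\qquad\text{for all }\beta\in\mathcal F, \tag{S4}
$$

$$
\|\beta^0\|^2\ge c\alpha e^{(1-\zeta)L\alpha},\qquad\sum_j\log\{1+|\beta^0(\theta_j)|^2\}\le\frac{T_0L\alpha^2}{4\cos(\alpha/2)}+CT_0\alpha. \tag{S5}
$$

*The constants depend only on $R,\zeta,\alpha_0$.*

*Proof.* Put $\nu=\lceil1/\alpha\rceil$, $L'=L-R\nu$ and $x(\theta)=\cos(\theta/2)/\cos(\alpha/2)$. Multiply Dolph's filter by a moving average:

$$
Q(\theta)=e^{iL'\theta/2}\,\mathsf T_{L'}(x(\theta))\cdot\frac1\nu\sum_{\ell=1}^{\nu}e^{i\ell\theta}.
$$

Since $\mathsf T_{L'}$ has the parity of $L'$, this is a real linear combination of $e^{i\ell\theta}$ for $1\le\ell\le L'+\nu$. Let $\mathcal F$ consist of the vectors with $\beta(\theta)=Q(\theta)P(e^{i\nu\theta})$, where $P$ is a real polynomial of degree less than $R$. Let $\beta^0$ correspond to $P=1$, and write $\|P\|$ for the norm of the coefficient vector.

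For $\alpha<|\theta|\le\pi$, the Chebyshev factor has modulus at most one. Parseval's identity for the moving average gives

$$
\sum_{|\theta_j|>\alpha}|\beta(\theta_j)|^2\le RT_0\|P\|^2/\nu. \tag{S6}
$$

For $|\theta|\le\zeta\alpha$, the moving average has modulus at least $\cos(1/2)$, because $(\nu-1)\alpha\le1$. Also $x(\theta)\ge\sec\{(1-\zeta)\alpha/2\}$, by the addition formula for the cosine. Since $\mathsf T_{L'}(x)\ge\frac12e^{L'\operatorname{arccosh}x}$ and $R\nu\psi(\alpha/\pi)\le C$, on this interval we have

$$
|Q(\theta)|^2\ge c\,e^{L\psi((1-\zeta)\alpha/\pi)}.
$$

Since $\nu\alpha\ge1$, equivalence of norms on polynomials of degree less than $R$ gives

$$
\int_{-\zeta\alpha}^{\zeta\alpha}|P(e^{i\nu\theta})|^2d\theta\ge\frac1\nu\int_{-\zeta}^{\zeta}|P(e^{i\theta})|^2d\theta\ge\frac{c\|P\|^2}\nu .
$$

Hence $\|\beta\|^2\ge c\,e^{L\psi((1-\zeta)\alpha/\pi)}\|P\|^2/\nu$. This proves the first part of (S5) and, with (S6), proves (S4).

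For $|\theta|\le\alpha$,

$$
\operatorname{arccosh}x(\theta)\le\sqrt{x(\theta)^2-1}\le\frac{\sqrt{\alpha^2-\theta^2}}{2\cos(\alpha/2)} .
$$

Thus $\log(1+|Q|^2)\le\log2+L\sqrt{\alpha^2-\theta^2}/\cos(\alpha/2)$ in the band. The band contains at most $CT_0\alpha$ frequencies, and the sum of $\sqrt{\alpha^2-\theta_j^2}$ over them is at most $\alpha+T_0\alpha^2/4$. Adding (S6) proves the rest of (S5). ∎

Call a coefficient *elementary* if its only nonzero row is the last one, and this row $b$ has the last coordinate of every $b_\ell$ equal to zero. All our lower bounds use elementary coefficients.

**Lemma S.6 (Circular experiment).** *Let $T_0=T+2L$, and suppose that we observe*

$$
z_t\quad\text{and}\quad y_t=\sum_{\ell=1}^Lb_\ell^\top z_{t-\ell}+\varepsilon_t,\qquad t\in\mathbb Z/T_0\mathbb Z, \tag{S7}
$$

*where all $z_t$ and $\varepsilon_t$ are independent standard normal.*

*(i) Without knowing $b$, one can generate from (S7) the data for the corresponding elementary coefficient, both in the white design and in the TAR model with $\Sigma_\varepsilon=I$. The TAR process is causal and stationary, and $\operatorname{var}\{\operatorname{vec}(\mathcal Y_t)\}\preceq(1+\|b\|^2)I$.*

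*(ii) If $b=V\circ\beta$ with $\beta$ known, then (S7) is equivalent to observing*

$$
g_j\quad\text{and}\quad y_j=w_j\langle g_j,V\rangle+\varepsilon_j,\qquad w_j=|\beta(\theta_j)|, \tag{S8}
$$

*where all $g_j$ and $\varepsilon_j$ are independent, real and standard normal.*

*Proof.* Label the cycle by $1-2L,\dots,T$. No wraparound occurs for $t\ge1-L$. For the white design, append independent noise as the other response coordinates. For the TAR model, replace the last coordinate of $z_t$ by $y_t$. Any two of its lag matrices have product zero, so the stationary solution is a moving average of order $L$. This is the process just constructed, and its variance is $\operatorname{diag}(1,\dots,1,1+\|b\|^2)$.

For (ii), take a real singular value decomposition of the circulant matrix defined by $\beta$. Its singular values are the $w_j$. Rotating the responses and predictors by its two orthogonal factors gives (S8). ∎

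### S1.3 Proofs of Theorems 1–3

In the proof of Theorem 1, write $\gamma=D/T$. Since $\psi'(x)=\pi\sec(\pi x/2)$ and $\limsup\gamma<1$, we can fix $\zeta\in(0,1/3)$ such that $\limsup(1+3\zeta)\gamma<1$ and, eventually,

$$
L\psi((1-3\zeta)\gamma)\ge(1-\delta/2)\Lambda,\qquad L\psi((1+3\zeta)\gamma)\le(1+\delta/2)\Lambda. \tag{S9}
$$

Note that $\Lambda\asymp DL/T\to\infty$ and $L\to\infty$.

**Proof of Theorem 1(a).** It suffices to work in (S7), allowing randomized estimators. Put $\alpha=\pi(1-2\zeta)\gamma$. The number $k$ of frequencies with $|\theta_j|\le\alpha$ is eventually at most $(1-3\zeta/2)D$. By (S4) and (S9), every $\beta\in\mathcal F$ of norm $\rho$ satisfies

$$
\sum_{|\theta_j|>\alpha}|\beta(\theta_j)|^2\le CDe^{-\delta\Lambda/2}=o(D). \tag{S10}
$$

In each case below we use a prior of dimension $D_0=D-O(1)$, so that eventually $D_0-k\ge\zeta D$.

*Case $n=1$.* Choose an orthogonal basis $\beta_1,\dots,\beta_R$ of $\mathcal F$ with $\|\beta_r\|=\rho$. Let $b=\sum_rv_r\circ\beta_r$, where each $v_r$ has last coordinate zero. Give the vector $v$ of the $D_0=D-R$ free coordinates the prior $N(0,I/(4D_0))$. The map $v\mapsto b/\rho$ is an isometry, and $\mathbb P(\|v\|>1)\to0$.

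Given the predictors, (S7) is a linear model $y=Av+\varepsilon$. Let $\Pi$ project onto the $k$ frequencies in the band. Then $A^\top\Pi A$ has rank at most $k$, while (S10) gives $\mathbb E\operatorname{tr}\{A^\top(I-\Pi)A\}=o(D^2)$. So $A^\top A$ has at most $k+o_p(D)$ eigenvalues above $D_0$.

The posterior is Gaussian with covariance $(4D_0I+A^\top A)^{-1}$. With probability tending to one, at least $\zeta D/2$ of its eigenvalues are at least $1/(5D_0)$. On that event, every ball of radius $c$ has posterior mass at most $\mathbb P\{\chi^2_{\lceil\zeta D/2\rceil}\le5Dc^2\}$. This tends to zero for $c^2=\zeta/20$, proving (3.1).

*Case $n\ge2$.* Here the model is nonlinear. We show that $k$ equations, however precise, cannot localize a prior of dimension $D_0$. This is a quantitative form of the dimension principle in analog compression (Wu and Verdú, 2010).

Let $h=(h_{r,d})$, where $h_{r,d}\in\mathbb R^{q_d}$ is supported on the coordinates $R+1,\dots,q_d-1$. Give $h$ the uniform prior $\varpi$ on the unit ball of dimension $D_0=R\sum_d(q_d-R-1)$. With $e_r$ the $r$th coordinate vector, set

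$$
V(h)=c_0\sum_{r=1}^R(e_r+h_{r,1})\circ\cdots\circ(e_r+h_{r,n}),\qquad c_0=(R2^{n/2})^{-1}.
$$

Then $\|V(h)\|\le1$. The entry with index $i>R$ in mode $d$, and index $r$ in every other mode, is $c_0h_{r,d}(i)$. Consequently

$$
\|V(h)-V(h')\|\ge c_0\|h-h'\|. \tag{S11}
$$

Take $b=V(h)\circ\beta$, with $\beta\in\mathcal F$ of norm $\rho$, and pass to (S8). Replace the $k$ observations in the band by the more informative ones

$$
y_j=\langle g_j,V(h)\rangle+\eta\varepsilon_j,\qquad\eta=(1+\max_jw_j)^{-1}.
$$

Let $p_h^{\rm in}$ and $p_h^{\rm out}$ be the likelihoods inside and outside the band, given $(g_j)$. Put $\bar p=\int p_{h'}^{\rm in}p_{h'}^{\rm out}\,d\varpi(h')$. For $0<\epsilon<1$, the posterior mass within distance $\epsilon$ of the true $h$ is $U/U'$, where

$$
U=\int_{\|h'-h\|\le\epsilon}p_{h'}^{\rm in}\,\frac{p_{h'}^{\rm out}}{p_h^{\rm out}}\,d\varpi(h'),\qquad U'=\frac{\bar p}{p_h^{\rm out}} .
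$$

We first bound $U$. Given $h$, the likelihood ratio in its integrand has mean one and is independent of $p_{h'}^{\rm in}$. A Gaussian convolution and (S11) give

$$
\mathbb E(p_{h'}^{\rm in}\mid h)=\big\{2\pi(\|V(h)-V(h')\|^2+2\eta^2)\big\}^{-k/2}\le(c_0\|h-h'\|)^{-k}.
$$

Integrating in polar coordinates,

$$
\mathbb EU\le c_0^{-k}\frac{D_0}{D_0-k}\,\epsilon^{D_0-k}\le\zeta^{-1}c_0^{-D}\epsilon^{\zeta D}. \tag{S12}
$$

To bound $U'$, let $\varphi$ denote a standard normal density in the relevant dimension, and write

$$
U'=\frac{\bar p}{\varphi(y)}\cdot\varphi(y^{\rm in})\cdot\frac{\varphi(y^{\rm out})}{p_h^{\rm out}} .
$$

Since $y$ has conditional density $\bar p$, the first factor is below $e^{-D}$ with probability at most $e^{-D}$. Given $h$, the entries of $y^{\rm in}$ are independent centered normal variables with variance at most two. Hence $\|y^{\rm in}\|^2\le3D$, and the second factor is at least $e^{-3D}$, with probability tending to one.

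The logarithm of the third factor is $-\|\xi\|^2/2-\langle\xi,\varepsilon^{\rm out}\rangle$, where $\xi_j=w_j\langle g_j,V(h)\rangle$ outside the band. This is $o_p(D)$ by (S10). Therefore $\mathbb P(U'\ge e^{-5D})\to1$.

Since $U/U'\le1$, (S12) gives $\mathbb E(U/U')\to0$ for a sufficiently small fixed $\epsilon$. Equivalently, two independent posterior draws lie within $\epsilon$ of each other with probability tending to zero.

Finally, consider any estimator. By (S11), two draws whose coefficients are both within $c_0\epsilon\rho/2$ of the estimate are within $\epsilon$ of each other. Jensen's inequality now gives

$$
\mathbb P\{\|\check{\mathcal B}-\mathcal B^*\|\le c_0\epsilon\rho/2\}^2\le\mathbb E(U/U')\to0,
$$

which proves (3.1). ∎

**Proof of Theorem 1(b).** Assumption 2 gives $L\Lambda=o(D)$, $\bar D=O(D)$ and $K^2=O(T\Lambda)$. We cover the lag loadings at an exponentially small scale, but the cross-sectional loadings only at a constant scale.

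*Step 1: separating the two kinds of loadings.* Fix linearly independent rank-one tensors $t_1^*,\dots,t_R^*\in\mathbb R^q$ whose span contains the cross-sectional part of every $b_r^*$. Let $\mathcal C$ consist of the $q\times2R$ matrices

$$
(t_1,\dots,t_R,t_1^*,\dots,t_R^*)A,
$$

where the $t_r$ have rank at most one and $A\in\mathbb R^{2R\times2R}$. It has type $(0,D+4R^2)$. Let $\mathcal V\subset\mathcal C$ consist of the matrices with orthonormal columns.

For $b\in\mathcal R$, all $b_\ell$ lie in the span of some $t_1,\dots,t_R$ and the $t_r^*$. Replacing redundant $t_r$ by coordinate tensors makes this span $2R$-dimensional. Hence every unit $b\in\mathcal R$ has the form $b=V\Theta$, where $V\in\mathcal V$, $\Theta\in\mathbb R^{2R\times L}$ and $\|\Theta\|=1$. The function $f=f_b$ depends only on $\Theta$. Fix $\Theta$ for Steps 2 and 3.

*Step 2: counting informative frequencies.* Put $T_0=T+L$ and

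$$
\eta=e^{-(1+\delta/2)\Lambda}\max f,\qquad\omega_j=\min\{1,f(\theta_j)/\eta\},\qquad W=\sum_j\omega_j-L.
$$

By Lemma S.3(i) and (S9), the set $\{f>\eta\}$ has measure at least $2\pi(1+3\zeta)\gamma$. It consists of at most $L$ arcs, so it contains at least $(1+3\zeta)D-L$ of the $\theta_j$. Moreover, $\omega_j\ge f(\theta_j)/\max f$ and $\sum_jf(\theta_j)=T_0$. Since $L=o(D)$, we eventually have, uniformly in $\Theta$,

$$
W\ge(1+2\zeta)D,\qquad\eta W\ge\tfrac12Te^{-(1+\delta/2)\Lambda}. \tag{S13}
$$

*Step 3: a uniform bound over $\mathcal V$.* Regard $z_{1-L},\dots,z_T$ as a cyclic sequence. Let $\tilde u(V)\in\mathbb R^{T_0}$ be its cyclic convolution with $V\Theta$. The coordinates $1,\dots,T$ of $\tilde u(V)$ equal $u(V\Theta)$. Let $E$ be the span of the other $L$ coordinate vectors.

Let $F$ be the real symmetric circulant matrix with eigenvalues $\max\{f(\theta_j),\eta\}^{-1/2}$, and let $\Pi$ project onto $(FE)^\perp$. Define the random linear map $G(V)=\Pi F\tilde u(V)$. Since $\Pi F$ annihilates $E$,

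$$
\|u(V\Theta)\|^2\ge\eta\|G(V)\|^2. \tag{S14}
$$

Let $\Omega$ be the circulant matrix with eigenvalues $\omega_j$. For $V\in\mathcal V$, the covariance of $G(V)$ dominates $\kappa_1\Pi\Omega\Pi$. The eigenvalues of $\Pi\Omega\Pi$ lie in $[0,1]$ and sum to at least $W$. By concavity, $\det(I+\lambda\Pi\Omega\Pi)\ge(1+\lambda)^W$ for $\lambda>0$. The Chernoff bound with $\lambda=\epsilon^{-2}$ gives, for $0<\epsilon<1/2$,

$$
\mathbb P\{\|G(V)\|^2\le\epsilon^2\kappa_1W\}\le(\sqrt e\,\epsilon)^W\le(\sqrt e\,\epsilon)^{(1+2\zeta)D}. \tag{S15}
$$

For an arbitrary matrix $V$ with $\|V\|=1$, we have $f_{V\Theta}\le f$. The covariance of $G(V)$ is then at most $\kappa_2\Pi\Omega\Pi$. Hence $\|G(V)\|\le\sqrt{\kappa_2}(\sqrt{W+L}+\sqrt{2x})$ with probability at least $1-e^{-x}$. By Lemma S.1(ii) applied to $\mathcal C-\mathcal C$, with probability at least $1-e^{-D}$,

$$
\|G(V)-G(V')\|\le C_1\sqrt{\kappa_1W}\,\|V-V'\|\qquad\text{for all }V,V'\in\mathcal V. \tag{S16}
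$$

By Lemma S.1(i), $\mathcal V$ has an $\epsilon/(2C_1)$-net with at most $\{C\epsilon^{-1}\log(1/\epsilon)\}^{(1+\zeta)D}$ elements. Fix $\epsilon$ so small that this number times the bound in (S15) is at most $e^{-D}$. Then (S13)–(S16) show that, with probability at least $1-2e^{-D}$,

$$
\inf_{V\in\mathcal V}\|u(V\Theta)\|^2\ge\frac{\epsilon^2\kappa_1}8\,Te^{-(1+\delta/2)\Lambda}. \tag{S17}
$$

*Step 4: varying the lag loadings.* The unit matrices $\Theta$ have an $e^{-\Lambda}$-net of log-cardinality at most $2RL(\Lambda+\log3)=o(D)$. Thus (S17) holds on the whole net with probability tending to one.

Each filter $V(\Theta-\Theta')$ has CP rank at most $2R$. By Lemma S.2(i), moving to a nearest net point changes $u(V\Theta)$ by at most $CKe^{-\Lambda}$. This is negligible compared with the square root of (S17).

Lemma S.2(ii) therefore applies with $a=\Lambda$ and $\mu=cTe^{-(1+\delta/2)\Lambda}$. It gives $\|\widehat\Delta\|^2\le C(D/T)\Lambda e^{(1+\delta/2)\Lambda}$, which is eventually at most $(D/T)e^{(1+\delta)\Lambda}$. ∎

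**Proof of Theorem 2.** Write $\Lambda=\Lambda_{\rm s}$. Assumption 3(i) implies $H\to\infty$, $L\to\infty$ and $\Lambda/L\to0$.

(a) We use the information-density converse for Gaussian channels; see Scarlett and Cevher (2017) for its use in support recovery. Put $\zeta=\delta/4$, $T_0=T+2L$ and

$$
\alpha=\frac{(1-\zeta)\Lambda}L=\frac{8(1-\zeta)H}{T\Lambda}.
$$

By (S5), eventually $\|\beta^0\|^2\ge c\alpha e^{(1-2\zeta)\Lambda}\ge\rho^2$. Take $\beta=\rho\beta^0/\|\beta^0\|$. The second part of (S5), together with $T_0\alpha=o(H)$, gives

$$
\mathcal I:=\frac12\sum_j\log(1+w_j^2)\le\{(1-\zeta)^2+o(1)\}H. \tag{S18}
$$

In predictor mode $d$, choose $R$ disjoint blocks of $q_d'=\lfloor(q_d-1)/R\rfloor$ coordinates, avoiding the last coordinate. Independently for all $r$ and $d$, let $v_{r,d}$ be the normalized indicator of a uniformly random $s_{m+d}$-subset of block $r$. Put

$$
V=R^{-1/2}\sum_{r=1}^Rv_{r,1}\circ\cdots\circ v_{r,n},\qquad b=V\circ\beta .
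$$

Then $\|V\|=1$, and the corresponding elementary coefficient lies in $\Gamma$ and has norm $\rho$.

Let $\epsilon^2=\zeta/(2R)$. If two such tensors are within distance $\epsilon$, every pair of corresponding subsets overlaps in a fraction at least $1-\zeta/4$. A set of diameter $\epsilon$ therefore has prior mass at most

$$
\prod_{d=1}^n\Big\{2\,(s_{m+d}/q_d')^{1-\zeta/4}\Big\}^{Rs_{m+d}}\le e^{-(1-\zeta/2)H}. \tag{S19}
$$

The last inequality holds eventually because $q_d/s_{m+d}\to\infty$.

Compare (S8) with the law under which the $y_j\sim N(0,1+w_j^2)$ are independent of each other and of $(g_j)$. The log-likelihood ratio at the true $V$ is

$$
\mathcal I+\frac12\sum_j\Big(\frac{y_j^2}{1+w_j^2}-\varepsilon_j^2\Big).
$$

Under (S8), it has mean $\mathcal I$ and variance $\sum_jw_j^2/(1+w_j^2)\le2\mathcal I$. By (S18) and Chebyshev's inequality, it exceeds $(1-\zeta)H$ with probability $o(1)$. Changing measure on the complementary event and using (S19), we obtain for every estimator

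$$
\mathbb P\{\|\check{\mathcal B}-\mathcal B^*\|\le\epsilon\rho/2\}\le o(1)+e^{(1-\zeta)H}e^{-(1-\zeta/2)H}\to0.
$$

(b) Assumption 3(ii) gives $k_0\Lambda=o(H)$ and $K^2=O(T\Lambda^2)$. By Lemma S.1(i), the unit filters in $\mathcal R$ have an $e^{-\Lambda}$-net of log-cardinality at most $(1+o(1))H$.

Apply Lemma S.4 with $J=(2+\delta)H/T$ and with $\epsilon$ determined by $(1-\epsilon)(1+\delta/2)=1+\delta/4$. The failure probability at each net point is at most $e^{-(1+\delta/4)H}$. Also, eventually,

$$
J+2\sqrt{LJ}=O(1)+\sqrt{1+\delta/2}\,\Lambda\le(1+\delta/2)\Lambda .
$$

So $\|u(b)\|^2\ge\epsilon\kappa_1Te^{-(1+\delta/2)\Lambda}$ on the whole net, with probability tending to one. The approximation error $CKe^{-\Lambda}$ from Lemma S.2(i) is again negligible. Lemma S.2(ii) with $a=\Lambda$ gives $\|\widehat\Delta\|^2\le C(H/T)\Lambda e^{(1+\delta/2)\Lambda}$, which proves the claim. ∎

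**Proof of Theorem 3.** Put $x=L\bar D_\kappa/T$ and $a=C_1\{\log(e\kappa_2/\kappa_1)+x\}$, where $C_1\ge1$ is chosen below. The unit filters in $\mathcal R$ have an $e^{-a}$-net of log-cardinality at most $C_0\bar Da$, with $C_0$ absolute. Apply Lemma S.4 with $\epsilon=1/2$ and $J=4(C_0+1)\bar Da/T$. With probability at least $1-e^{-\bar D}$, every net point satisfies

$$
\|u(b)\|^2\ge4\mu,\qquad\mu=\tfrac18\kappa_1Te^{-J-2\sqrt{LJ}}.
$$

The condition $T\ge C\bar D$ ensures $J\le a/4$. A large $C_1$ ensures $2\sqrt{LJ}\le a/4$, so that $\mu\ge\kappa_1Te^{-a/2}/8$.

Since $K^2\le\kappa_2T(1+x)$, a large $C_1$ also makes both $Ke^{-a}$ and the approximation error $CKe^{-a}$ at most $\sqrt\mu$. Hence $\|u(b)\|^2\ge\mu\|b\|^2$ on $\mathcal R$, and Lemma S.2(ii) gives $\|\widehat\Delta\|^2\le C\sigma^2\bar Da/\mu$.

To finish, substitute the bounds $\bar Da\le C\bar D_\kappa(1+x)$, $J\le Cx$ and $LJ\le C(x+x^2)$. ∎

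### S1.4 Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** In (a), Assumption 2 holds, with $D/T=L^{-1+o(1)}$ and $\Lambda=(\tau^{-1}+o(1))\log L$. In (b), Assumption 3 holds, with $H/T=L^{-1+o(1)}$ and $\Lambda_{\rm s}=(\tau^{-1/2}+o(1))\log L$.

If $\tau<1$, a small $\delta$ permits $\rho=1$ in Theorem 1(a) or 2(a). If $\tau>1$, the largest permitted radius is eventually below one. The two parts of the relevant theorem then give the stated rate, since $\delta$ is arbitrary. ∎

**Proof of Corollary 2.** Observations can be discarded, so we may take $T$ to be the largest integer allowed. Then Assumption 2(i) or 3(i) holds, and $\rho=1$ is permitted for small $\delta$.

The proofs of Theorems 1(a) and 2(a) establish (3.1) in the circular experiment, using elementary coefficients. By Lemma S.6(i), those of norm at most one belong to $\Gamma_{\rm AR}$, and their TAR data can be generated from that experiment. This proves both lower bounds.

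For the converse, the autoregressive polynomial of any element of $\Gamma_{\rm AR}$ has operator norm at most $1+\sqrt L$ on the unit circle. We may therefore take $\kappa_1=(1+\sqrt L)^{-2}$. The variance bound and the Cauchy–Schwarz inequality allow $\kappa_2=2(T+L)$. If $L\bar D\log T=o(T)$, Theorem 3 gives $\|\widehat\Delta\|^2\le CL\bar D\log T/T\to0$ with probability tending to one, uniformly on $\Gamma_{\rm AR}$. ∎
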